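# Free variables, bounds and linear constraints: the cost of strong criticality in derivative-free Low Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Low Order-Value Optimization (LOVO) one minimizes the smallest of $r$ smooth functions of $n$ variables over a closed convex set. We ask how many values of the individual functions a randomized algorithm needs to find an approximate strongly critical point. The answer depends on the constraints, even when they are known and projections are free. Let $T=L\Delta/\epsilon^2$, where $L$ is the Lipschitz constant of the gradients, $\Delta$ the initial gap and $\epsilon$ the tolerance. In high dimension, and up to logarithmic factors, the optimal number of evaluations is $(n+r)T$ without constraints, $rn+(n+r\sqrt n)T$ with bound constraints, and $rnT$ with $n$ linear constraints or with general convex constraints. The algorithm for bounds follows the criticality measures of all the functions while rarely computing their gradients. The lower bound for linear constraints uses a small polyhedral cone on which few adaptive linear measurements of a gradient cannot reveal whether a descent direction exists.

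## 1 Introduction

This paper concerns the problem
$$\min_{x\in\Omega} f_{\min}(x),\qquad f_{\min}(x)=\min\{f_1(x),\dots,f_r(x)\},\tag{1}$$
in which $\Omega\subset\mathbb R^n$ is a known nonempty closed convex set. Each component $f_i:\mathbb R^n\to\mathbb R$ is smooth, but only its values can be computed.

Problem (1) is the Low Order-Value Optimization (LOVO) problem, which arises in fitting with outliers and in protein alignment [2, 17]. It has two first-order optimality conditions [2]. A point is *weakly critical* if it is stationary over $\Omega$ for some component attaining the minimum, and *strongly critical* if it is stationary for all of them. Only the second condition rules out feasible descent directions of $f_{\min}$. It is also known as directional stationarity [19].

Schwertner and Sobral [21] gave a derivative-free trust-region method for (1) and counted the evaluations of each component separately. With linear models it reaches weak criticality in $\mathcal O((r+n)L^3n^3\epsilon^{-2})$ evaluations. Their theory covers all closed convex sets, and their code handles bounds. Complexity bounds with derivatives were obtained in [1]. As in smooth optimization with inexpensive constraints [8, 14], the shape of $\Omega$ plays no part in these bounds.

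The standard way to reach strong criticality is to examine the gradients of all nearly active components [2, 19]. With finite differences this may cost $rn$ evaluations per iteration. Niu [18] screens active gradients by random projections, and feasible-direction methods are studied in [5, 13, 17]. For a single unconstrained function, order $T=L\Delta/\epsilon^2$ gradients [7] and order $nT$ values [23] are necessary in high dimension; see also [20]. We know of no earlier result that determines the joint effect of $r$, $n$ and $\Omega$.

We prove that, up to logarithmic factors, the optimal number of evaluations for strong criticality is the following.

| Feasible sets | Evaluations |
|---|---|
| $\mathbb R^n$ | $(n+r)\,T$ |
| Boxes | $rn+(n+r\sqrt n)\,T$ |
| Polyhedra with at most $n$ constraints | $rn\,T$ |
| All closed convex sets | $rn\,T$ |

The upper bounds hold in every dimension, and the lower bounds hold for $n\gtrsim T\log(rn)$. The first row serves as a baseline. Our main contributions are the following.

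- On boxes, we reduce the amortized cost of checking one component from $n$ to about $\sqrt n$ evaluations per iteration. No bound on the gradients is assumed.
- We show that $\sqrt n$ is optimal among all randomized algorithms.
- We show that $n$ linear constraints are essentially as hard as any convex set. Recomputing all $r$ gradients at every iteration is then optimal up to logarithms.

Section 2 gives the criticality measure and the algorithm, and Section 3 its convergence analysis. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $P_\Omega$ is the projection onto $\Omega$, $\mathbf 1$ is the vector of ones, and $v\circ v$ is the entrywise square of $v$. A *box* is a product of closed, possibly unbounded, intervals. Constants in $\mathcal O(\cdot)$ are absolute.

## 2 A derivative-free LOVO algorithm for strong criticality

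Let $\mathcal I=\{1,\dots,r\}$. An index $i$ is *active* at $x$ if $f_i(x)=f_{\min}(x)$. We make two assumptions throughout.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.2.** A point $x_0\in\Omega$ is given with $f_{\min}(x_0)-\inf_\Omega f_{\min}\le\Delta$.

We suppose that $T=L\Delta/\epsilon^2\ge1$. An algorithm knows $\Omega,x_0,r,L,\Delta,\epsilon$ and may be randomized. One *evaluation* returns the exact value $f_i(x)$ for a chosen $i\in\mathcal I$ and $x\in\mathbb R^n$. Other computations are free.

### 2.1 Criticality measure

For $x\in\Omega$ and $g\in\mathbb R^n$, define $\chi(x,g)\ge0$, as in [15], by
$$\chi(x,g)^2=\max_{y\in\Omega}\big\{2L\langle g,x-y\rangle-L^2\|x-y\|^2\big\}=\|g\|^2-L^2\operatorname{dist}(x-g/L,\Omega)^2.\tag{2}$$
Put $\chi_i(x)=\chi(x,\nabla f_i(x))$. This function is continuous, and it equals $\|\nabla f_i(x)\|$ when $\Omega=\mathbb R^n$.

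**Lemma 2.3.** *Let $y=P_\Omega(x-g/L)$ and $\chi=\chi(x,g)$. Then*

1. *$L\|x-y\|\le\chi$, and $\chi=0$ if and only if $y=x$;*
2. *$\chi(x,\cdot)$ is $1$-Lipschitz;*
3. *$f_i(y)\le f_i(x)-\chi^2/(2L)+\|g-\nabla f_i(x)\|\,\chi/L$.*

*Proof.* The maximum in (2) is attained at $y$, and the projection inequality gives $\langle g,x-y\rangle\ge L\|x-y\|^2$. This proves item 1. The gradient of $\chi^2$ in $g$ is $2L(x-y)$, whose norm is at most $2\chi$. This proves item 2. Item 3 follows from $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2$ and item 1. ∎

**Definition 2.4.** A point $x\in\Omega$ is *$\epsilon$-strongly critical* if
$$\chi_i(x)^2\le\epsilon^2+8L\big(f_i(x)-f_{\min}(x)\big)\quad\text{for all }i\in\mathcal I.\tag{3}$$

Thus every active component is $\epsilon$-stationary, and the tolerance grows with the distance from activity.

**Remark 2.5.** Inactive components have to enter the definition. For $f_1=0$ and $f_2(x)=x+x^2/2$ on $\mathbb R$, every $x>0$ is strongly critical, but $0$ is not. Hence testing only the components within $\delta$ of the minimum, with $\delta\to0$, does not give strong criticality in the limit. Condition (3) does, by Corollary 3.4. By Lemma 2.3, global minimizers satisfy (3) with $\epsilon=0$ and $2$ in place of $8$. All our bounds remain valid, with other constants, if $8$ is replaced by any larger constant.

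### 2.2 Algorithm

Until the end of Section 4, we rescale variables and values so that $L=\epsilon=1$ and $\Delta=T$.

Let $\mu=\mu_0/n^2$, where $\mu_0\le1/100$ is a sufficiently small absolute constant. Let $\tilde g_i(x)$ be the forward-difference gradient of $f_i$ with step $\mu/\sqrt n$, and put $\tilde\chi_i(x)=\chi(x,\tilde g_i(x))$. Then
$$\|\tilde g_i(x)-\nabla f_i(x)\|\le\mu/2,\qquad\|\tilde g_i(x)-\tilde g_i(x')\|\le\|x-x'\|+\mu.\tag{4}$$
Two evaluations give one coordinate of $\tilde g_i(x)$ exactly. For any vector $a$, a difference quotient along $a$ gives $\langle a,\tilde g_i(x)\rangle$ with error at most $\mu\|a\|$, also with two evaluations.

> **Algorithm 1.** For $k=0,1,\dots$:
>
> 1. Evaluate every $f_i(x_k)$ and set $b_i=1+8(f_i(x_k)-f_{\min}(x_k))$.
> 2. *(Screening phase)* Compute an estimate $c_i$ of $\tilde\chi_i(x_k)^2$ for each $i\in\mathcal I$.
> 3. *(Criticality phase)* If $c_i\le0.7\,b_i$ for all $i$, return $x_k$.
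> 4. *(Step phase)* Choose $i$ with $c_i>0.7\,b_i$, compute $\tilde g_i(x_k)$, and set $x_{k+1}=P_\Omega(x_k-\tilde g_i(x_k))$.

We call an estimate *accurate* if
$$|c_i-\tilde\chi_i(x_k)^2|\le\big(1+\tilde\chi_i(x_k)^2\big)/10.\tag{5}$$
Steps 1 and 4 cost $r+n$ evaluations on any feasible set. The geometry of $\Omega$ affects only the screening phase, which is specified in Section 4.

## 3 Convergence analysis

In this section all estimates are assumed accurate.

**Lemma 3.1.** *If Algorithm 1 returns $x_k$, then $x_k$ satisfies (3).*

*Proof.* Since $b_i\ge1$, (5) gives $0.9\tilde\chi_i^2\le c_i+0.1\le0.8b_i$. By Lemma 2.3 and (4), $\chi_i\le\sqrt{8b_i/9}+\mu/2\le\sqrt{b_i}$. ∎

**Lemma 3.2.** *Each step satisfies $f_{\min}(x_k)-f_{\min}(x_{k+1})\ge(1+\|x_{k+1}-x_k\|)/10$.*

*Proof.* Let $i$ be the chosen index and $s=\tilde\chi_i(x_k)$. By (5), $1.1s^2\ge c_i-0.1>0.6b_i$. Hence $s^2>b_i/2$, that is, $f_i(x_k)-f_{\min}(x_k)<s^2/4-1/8$. By Lemma 2.3,
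$$f_{\min}(x_k)-f_i(x_{k+1})\ge\frac{s^2}4+\frac18-\frac s{20}\ge\frac{1+s}{10},$$
and $s\ge\|x_{k+1}-x_k\|$. ∎

Define an integer clock by $t_0=0$ and $t_{k+1}=t_k+1+\lfloor\|x_{k+1}-x_k\|\rfloor$. Summing the inequalities of Lemma 3.2 gives the following result.

**Theorem 3.3.** *We have $k\le t_k\le10T$ for every iterate. In particular, Algorithm 1 returns an $\epsilon$-strongly critical point after at most $10T$ steps.*

**Corollary 3.4.** *For a fixed problem, every accumulation point of the outputs as $\epsilon\to0$ is strongly critical.*

*Proof.* By continuity, such a point satisfies (3) with $\epsilon=0$. Hence $\chi_i=0$ for every active $i$. ∎

**Remark 3.5.** Restrict steps 2–4 to one active index and take $c_i=\tilde\chi_i(x_k)^2$. The same proofs then yield an active component with $\chi_i\le\epsilon$ in $\mathcal O((n+r)T)$ evaluations, on every closed convex set. The dependence on $\Omega$ found below is therefore specific to strong criticality.

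## 4 Worst-case complexity

We first implement the screening phase when $\Omega$ is a box. We fix one component and drop its index.

The plan is to estimate differences of $\tilde\chi^2$ between nearby iterates by sampling coordinates. We use precision sampling [3] and CountSketch [9]. Adding up estimates of differences is an idea from variance reduction [12] and from streaming algorithms [22]. The difficulty here is that gradients can be arbitrarily large, so $\tilde\chi$ has no uniform Lipschitz constant in $x$. The next lemma replaces that property.

For $x,x'\in\Omega$, write $g=\tilde g(x)$, $g'=\tilde g(x')$, $s=x'-x$ and $D=\|s\|$. On a box, (2) separates:
$$\tilde\chi(x)^2=\sum_je_j,\qquad\tilde\chi(x')^2=\sum_je_j',$$
where $e_j,e'_j\ge0$ are the one-dimensional versions of (2). Put
$$w_j=(g_j'-g_j)^2+|g_js_j|.$$

**Lemma 4.1.** *For every $j$, $(e_j'-e_j)^2\le6w_j(e_j+e'_j)$. If $\tilde\chi(x)^2,\tilde\chi(x')^2\le B$ with $B\ge1$, then $\sum_jw_j\le4B(1+D^2)$.*

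*Proof.* The distances from $x_j-g_j$ and from $x'_j-g_j$ to the $j$th interval are at most $|g_j|$, and they differ by at most $|s_j|$. By (2), replacing $x_j$ by $x'_j$ thus changes $e_j$ by at most $2|g_js_j|$. With Lemma 2.3, this gives
$$\Big|\sqrt{e'_j}-\sqrt{e_j}\Big|\le|g'_j-g_j|+\sqrt{2|g_js_j|}\le\sqrt{3w_j}.$$
Multiplying by $\sqrt{e'_j}+\sqrt{e_j}$ and squaring proves the first claim.

If $g_js_j\le0$, the choice $y=x'_j$ in (2) gives $e_j\ge2|g_js_j|-s_j^2$. Otherwise, the choice $y=x_j$ gives
$$e'_j\ge2g'_js_j-s_j^2\ge2|g_js_j|-(g'_j-g_j)^2-2s_j^2.$$
Summing and using (4), we get $\sum_jw_j\le B+\frac32\|g'-g\|^2+D^2\le B+3+4D^2$. ∎

We need the following form of CountSketch [9].

**Lemma 4.2.** *Let $z\in\mathbb R^{2n}$ satisfy $\sum_j\min\{1,z_j^2\}\le\omega$, where $\omega\ge1$ is known. Suppose that $\langle a,z\rangle$ can be measured with error at most $1/10$ for all $a\in\{0,\pm1\}^{2n}$. Then, with probability at least $0.95$, $\mathcal O(\omega\log 2n)$ measurements give a set of at most $100\omega$ indices containing every $j$ with $|z_j|\ge1/2$.*

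*Proof.* Give each index an independent random sign and place it at random in one of $\lceil400\omega\rceil$ buckets. Measure the signed sum of each bucket, and estimate $z_j$ by its sign times the sum of its bucket.

Apply a union bound to collisions with entries of modulus above $1$, and Chebyshev's inequality to the remaining entries. This shows that the other entries contribute more than $1/10$ with probability at most $1/4$. With probability at least $0.95$, the medians of $\mathcal O(\log2n)$ repetitions therefore estimate all the $z_j$ within $1/5$.

Keep the indices whose estimate has modulus at least $0.3$. Each has $|z_j|\ge0.1$, so there are at most $100\omega$ of them. ∎

Set
$$K=\lceil\sqrt n\,\rceil,\qquad h=\lceil2\log_2(102K)\rceil,\qquad\tau=1/(40h).$$

**Lemma 4.3.** *Suppose that $D\le K$ and $\tilde\chi(x)^2,\tilde\chi(x')^2\le B$, with $B\ge1$ known. For $\beta\le1/2$, one can estimate $\tilde\chi(x')^2-\tilde\chi(x)^2$ within $\tau B$, with probability at least $1-\beta$, using $\mathcal O\big((1+D^2)h^4\log(1/\beta)\big)$ evaluations.*

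*Proof.* Let $\theta=\tau^2B/200$ and $p_j=\min\{1,w_j/\theta\}$. Draw independent $U_j$, uniform on $(0,1)$, and let $S=\{j:U_j\le p_j\}$. By Lemma 4.1, the sum
$$\sum_{j\in S}(e'_j-e_j)/p_j\tag{6}$$
is an unbiased estimate, with variance at most $6\theta\sum_j(e_j+e'_j)\le0.06\tau^2B^2$. Its error exceeds $\tau B$ with probability at most $0.06$.

For a given $j$, we can compute $e_j,e'_j,p_j$ with $\mathcal O(1)$ evaluations. It thus suffices to find a small superset of $S$. Let $V_j=\max\{U_j,1/n\}$ and define $z\in\mathbb R^{2n}$ by
$$z_j=\frac{g'_j-g_j}{\sqrt{\theta V_j}},\qquad z_{n+j}=\frac{g_js_j}{\theta V_j}.$$
Then $z_j^2+|z_{n+j}|=w_j/(\theta V_j)$. So if $j\in S$, either $U_j\le1/n$ or one of $|z_j|,|z_{n+j}|$ is at least $1/2$.

Since $\mathbb E[1/V_j]=1+\ln n$ and $\min\{1,u^2\}\le|u|$, Lemma 4.1 gives
$$\mathbb E\sum_{j\le2n}\min\{1,z_j^2\}\le\bar\omega:=800(1+D^2)(1+\ln n)/\tau^2.$$
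By Markov's inequality, with probability at least $0.9$ this sum is at most $20\bar\omega$ and at most $20$ indices have $U_j\le1/n$.

A measurement of $z$ consists of three measurements of $g$ and $g'$ with known weights. Its error is at most $\mu(2n/\sqrt\theta+nD/\theta)=\mathcal O(\mu_0h^2/\sqrt n)$, which is below $1/10$ when $\mu_0$ is small.

Apply Lemma 4.2 with $\omega=20\bar\omega$ and add the indices with $U_j\le1/n$. Abandon the attempt if there are more than $2000\bar\omega+20$ candidates. This computes (6) with $\mathcal O(\bar\omega h)$ evaluations, and the total failure probability is at most $0.21$. The median of $\mathcal O(\log(1/\beta))$ attempts has the required properties. ∎

We can now follow $\tilde\chi$ along $\sqrt n$ iterates for roughly the price of one gradient.

**Lemma 4.4.** *Let at most $K$ points of a box be presented adaptively, forming a path of length at most $K$. There is a procedure that calls Lemma 4.3 at most $h+1$ times per point and has the following properties as long as no call has failed. The hypotheses of the next call hold, all returned estimates are accurate, and the total cost is $\mathcal O(nh^6\log(1/\beta))$.*

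*Proof.* Compute the full vector $\bar g=\tilde g$ at the first point. At each point $x$, compute $b=\chi(x,\bar g)$, which requires no evaluation. By Lemma 2.3 and (4), $|b-\tilde\chi(x)|\le2K$. If $b\ge100K$, return $b^2$, which is accurate. Otherwise $\tilde\chi(x)^2\le2^h$, and we pass through the levels $B=2^h,2^{h-1},\dots,1$, maintaining the invariant $\tilde\chi(x)^2\le B$.

Each level keeps a list of the points that have reached it, numbered $0,1,2,\dots$, together with their estimates at that level. Append $x$ to the list, say as number $a$.

- If $a=0$, compute $c=\tilde\chi(x)^2$ from the full vector $\tilde g(x)$.
- If $a>0$, let $2^v$ be the largest power of two dividing $a$. Apply Lemma 4.3 to the points numbered $a-2^v$ and $a$. Let $c$ be the result plus the stored estimate of the former.

The estimate $c$ accumulates one error for each nonzero binary digit of $a$. Hence $|c-\tilde\chi(x)^2|\le h\tau B=B/40$.

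If $B=1$ or $c>0.4B$, return $c$. In the second case $\tilde\chi(x)^2\ge0.375B$, so (5) holds in both cases. Otherwise $\tilde\chi(x)^2\le B/2$, and we go to the next level.

For a fixed level and a fixed $v$, the linked pairs span non-overlapping parts of the path. Their squared distances therefore sum to at most $K^2$. There are at most $h$ values of $v$, so one level costs $\mathcal O\big(n+hK^2h^4\log(1/\beta)\big)$. There are $h+1$ levels. ∎

**Theorem 4.5.** *Let $\Lambda=\ln(3rnT)$. Algorithm 1 can be implemented so that it returns an $\epsilon$-strongly critical point, with probability at least $2/3$, within the following numbers of evaluations:*

1. *$\mathcal O((n+r\Lambda)T)$ if $\Omega=\mathbb R^n$;*
2. *$\mathcal O\big(nT+(rn+r\sqrt n\,T)\Lambda^7\big)$ if $\Omega$ is a box;*
3. *$\mathcal O(rnT)$, deterministically, if $\Omega$ is any closed convex set.*

*Proof.* We stop the algorithm if it exceeds the stated budget. While the estimates are accurate, Theorem 3.3 applies, so steps 1 and 4 cost $\mathcal O((n+r)T)$ in total.

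For item 3, compute every $\tilde g_i(x_k)$.

For item 1, we have $\tilde\chi_i=\|\tilde g_i\|$. Measure $\tilde g_i$ along $\mathcal O(\Lambda)$ random sign vectors. By Bernstein's inequality, the root mean square of the measurements is within $0.01\tilde\chi_i+\mu\sqrt n$ of $\tilde\chi_i$, except with probability $1/(33rT)$. Its square is then accurate, and a union bound applies.

For item 2, group the iterates by the value of $\lfloor t_k/K\rfloor$. There are at most $1+10T/K$ groups, and each satisfies the hypotheses of Lemma 4.4. Apply that lemma to every group and every component, with $\beta=1/(33rT(h+1))$. The probability that some call fails is at most $1/3$. The screening cost is $\mathcal O(r(1+T/K)n\Lambda^7)$. ∎

## 5 Lower bounds

Our hard problems consist of stages. In each stage all the components tie at the apex of a cone, and only one of them decreases along a feasible direction. The next stage stays invisible until that direction is found. Chains of hidden directions with flat gates go back to [7]. Here each link of the chain is guarded by a separate search problem.

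### 5.1 From search problems to LOVO problems

For a closed convex cone $\mathcal K\subset\mathbb R^m$, let $\kappa(g)=P_{\mathcal K}(-g)$. Moreau's decomposition gives
$$\langle g,\kappa(g)\rangle=-\|\kappa(g)\|^2,\qquad\langle g+\kappa(g),y\rangle\ge0\quad(y\in\mathcal K).\tag{7}$$

**Definition 5.1.** A *puzzle* on $\mathcal K$, with parameters $\alpha\ge1$, $\Gamma\ge\Theta\ge1$ and $N>0$, is a random tuple $(g_1,\dots,g_r,i_*)$ with the following properties, where $\kappa=\kappa(g_{i_*})$.

1. $\|g_i\|\le\Gamma$ for all $i$, and $\sqrt\alpha\le\|\kappa\|\le\Theta$.
2. For $i\ne i_*$ and $y\in\mathcal K$, we have $\langle g_i,y\rangle\ge0$ and $\langle g_{i_*},y\rangle\le\alpha\langle g_i,y\rangle+\|y\|$.
3. Suppose a player adaptively submits at most $N$ pairs $(i,y)\in\mathcal I\times\mathbb R^m$ and receives $\langle g_i,y\rangle$ for each. A pair is a *hit* if $i=i_*$ and $\|y-\kappa\|\le\|\kappa\|/10$. Then the probability of a hit is at most $3/10$.

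Fix a nondecreasing $C^\infty$ function $\psi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Let $\rho=1+48\sup\psi'$, and let $c\ge20\rho$ be a constant chosen below.

Take $J$ independent copies $(g_{t,1},\dots,g_{t,r},i_t)$ of a puzzle, with all vectors multiplied by $c$. Put $\kappa_t=\kappa(g_{t,i_t})$ and $\lambda=c^2\Gamma\Theta$. Independently, draw $u_1,\dots,u_J$ uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$, where the block size $n_0$ is also chosen below.

The variables are $z_1,\dots,z_J\in\mathbb R^{n_0}$ and $y\in\mathbb R^m$. The only constraint is $y\in\mathcal K$. Define
$$S_t=\sqrt{1+\|z_t\|^2},\qquad\omega_t=z_t/S_t,\qquad\zeta_t=\langle u_t,z_t\rangle-S_t/2,$$
$$A_t=\psi(\zeta_t/\lambda-2),\qquad B_t=\psi(\zeta_t/\lambda-1),\qquad a_t=A_{t-1}\,\psi\Big(1-\sum_{s\ge t}B_s^2\Big),$$
with $A_0=1$. Note that $\nabla\zeta_t=u_t-\omega_t/2$, so that $\|\nabla\zeta_t\|\le3/2$ and $\langle\nabla\zeta_t,u_t\rangle\ge1/2$.

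If $a_t\ne0$ and $t\ge2$, then $B_{t-1}=1$, and hence $a_s=0$ for all $s<t$. Thus at most one $a_t$ is nonzero at any point. Wherever $a_t=0$, all its derivatives vanish too.

On $\{\zeta_t\ge\lambda\}$ we have $S_t\ge2\lambda$, so $\|\nabla^2\zeta_t\|\le1/(4\lambda)$. Hence $A_t$ and $B_t$ have gradients $\mathcal O(1/\lambda)$ and Hessians $\mathcal O(1/\lambda^2)$. The same holds for $\sum_{s\ge t}B_s^2$ wherever this sum is at most $1$, because its terms depend on different blocks. Therefore, for an absolute constant $C_1$,
$$\|\nabla a_t\|\le C_1/\lambda,\qquad\|\nabla^2a_t\|\le C_1/\lambda^2.\tag{8}$$

Let $M=12+6C_1$ and define
$$W(\zeta)=-M\int_{-\infty}^\zeta\psi(s)\psi(3\lambda+1-s)\,ds,\qquad V(\zeta)=-12\int_{-\infty}^\zeta\psi(s+2)\psi(2-s)\,ds,$$
$$\sigma(\zeta)=\int_0^\zeta\psi(2-|s|)\,ds,\qquad h_t(y)=\psi(\rho+1-\|y-\kappa_t\|).$$
The functions $W$ and $V$ are nonincreasing. We have $W=0$ on $(-\infty,0]$, $W'=-M$ on $[1,3\lambda]$, $V'=-12$ on $[-1,1]$, and $|V|\le48$. The function $\sigma$ is bounded, has $0\le\sigma'\le1$, and is the identity on $[-1,1]$.

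The components are
$$f_i(z,y)=\sum_{t=1}^J\big[4(S_t-1)+W(\zeta_t)\big]+\frac{\|y\|^2}2+\sum_{t=1}^Ja_tE_{t,i},\tag{9}$$
where
$$E_{t,i}=\lambda^2\sigma\big(\langle g_{t,i},y\rangle/\lambda^2\big)+\mathbb 1_{\{i=i_t\}}\,h_t(y)V(\zeta_t).$$

**Lemma 5.2.** *There is an absolute constant $\ell\ge1$, independent of $c$, such that every $\nabla f_i$ is $\ell$-Lipschitz. Moreover, $f_{\min}(0)=0$, and $f_{\min}\ge-5M\lambda J$ on the feasible set.*

*Proof.* The first sum in (9) has a bounded block-diagonal Hessian. Since $\|g_{t,i}\|\le\lambda$, the value, gradient and Hessian of $E_{t,i}$ are $\mathcal O(\lambda^2)$, $\mathcal O(\lambda)$ and $\mathcal O(1)$. By (8), $a_tE_{t,i}$ has a bounded Hessian, and only one $t$ contributes at each point.

At the origin every term vanishes, because $\|\kappa_t\|\ge c>\rho+1$. For $y\in\mathcal K$, (7) gives $\langle g_{t,i},y\rangle\ge-c\Theta\|y\|$. Also $\sigma(s)\ge\min\{s,0\}$. Hence
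$$f_i\ge-JM(3\lambda+1)-c^2\Theta^2/2-48\ge-5M\lambda J.\qquad∎$$

We now fix $c=20\ell\rho$.

**Lemma 5.3.** *With $L=\ell$ and $\epsilon=1$, every point satisfying (3) has $\zeta_J>0$.*

*Proof.* Write $\chi_{\mathcal K}$ for the measure (2) on $\mathcal K$, so that $\chi_i^2=\|\nabla_zf_i\|^2+\chi_{\mathcal K}(y,\nabla_yf_i)^2$. Using the point $y+(\kappa(g)-y)/\ell$ in (2), and then (7), we obtain for every $g$
$$\chi_{\mathcal K}(y,y+g)^2\ge\|y\|^2+2\langle g,y\rangle+\|\kappa(g)\|^2\ge\|y-\kappa(g)\|^2.\tag{10}$$
Let $(z,y)$ satisfy (3), and let $i$ be active, so that $\chi_i\le1$. Let $t$ be the index with $a_t\ne0$, or any index if there is none.

*Step 1: a bound on $y$.* The $y$-gradient of $h_tV$ has norm at most $\rho-1$. By Lemma 2.3 and (10) with $g=0$, we get $\|y\|\le c\Gamma+\rho\le2c\Gamma$. So all the arguments of $\sigma$ lie in $(-1,1)$. Lemma 2.3 now gives
$$\chi_{\mathcal K}(y,y+a_tg_{t,i})\le\rho.\tag{11}$$
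By (10), $\|y\|\le c\Theta+\rho\le2c\Theta$. Hence $|E_{t,i}|\le2\lambda+48\le3\lambda$.

*Step 2: no $\zeta_s$ lies in $[1,3\lambda]$.* Otherwise (8) would give $\langle\nabla_{z_s}f_i,u_s\rangle\le4-M/2+3C_1=-2$, which contradicts $\chi_i\le1$.

Suppose now that $\zeta_J\le0$. Let $s<J$ be the largest index with $\zeta_s>3\lambda$, or $s=0$ if there is none. Then $a_{s+1}=1$ near $z$. Thus $t=s+1$ and $\zeta_t<1$.

*Step 3: $i=i_t$.* If not, then $\kappa(g_{t,i})=0$, and (10) and (11) give $\|y\|\le\rho$ and $\langle g_{t,i},y\rangle\le\rho^2/2$. In particular, $h_t=0$ near $y$. Since $i$ is active, Definition 5.1 gives
$$0\le f_{i_t}-f_i\le\langle g_{t,i_t},y\rangle\le\alpha\rho^2/2+c\rho.$$
By (10), $\chi_{i_t}^2\ge\|\kappa_t\|^2\ge c^2\alpha$. Then (3) yields $c^2\alpha\le1+4\ell\alpha\rho^2+8\ell c\rho$, which is false for $c=20\ell\rho$.

*Step 4: contradiction.* By (10) and (11), $\|y-\kappa_t\|\le\rho$, so $h_t(y)=1$. Therefore
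$$\nabla_{z_t}f_i=4\omega_t-\beta\nabla\zeta_t,\qquad\beta=-W'(\zeta_t)-V'(\zeta_t)\ge0.$$
If $\zeta_t\ge-1$, then $\beta\ge12$ and $\langle\nabla_{z_t}f_i,u_t\rangle\le-2$.

If $\zeta_t<-1$, then $\|z_t\|>1/3$ and $\langle\nabla\zeta_t,\omega_t\rangle=\zeta_t/S_t+1/(2S_t^2)<0$. Hence $\|\nabla_{z_t}f_i\|\ge4\|\omega_t\|>4/\sqrt{10}>1$.

Both cases contradict $\chi_i\le1$. ∎

Call a budget *sufficient* for $\Omega$ if some algorithm, staying within that budget, returns an $\epsilon$-strongly critical point with probability at least $2/3$ on every problem satisfying Assumptions 2.1 and 2.2.

**Lemma 5.4.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose a puzzle on $\mathcal K\subset\mathbb R^m$ exists, and let $\Omega=\mathbb R^{n-m}\times\mathcal K$.*

1. *If $J\ge1$ is an integer, $T\ge C_0\Gamma\Theta J$ and $n\ge m+J\lceil8\ln(10J(JN+1))\rceil$, then $JN/10$ evaluations are not sufficient.*
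2. *If $T\ge C_0\Theta^2$, then $N-r$ evaluations are not sufficient.*

*Proof.* Since $\Omega$ is a cone, the rescaling $f\mapsto(\ell\epsilon^2/L)f(Lx/(\ell\epsilon))$ lets us take $L=\ell$, $\epsilon=1$ and $\Delta=T/\ell$. We take $x_0=0$ and ignore unused variables. By averaging, it is enough to consider deterministic algorithms on a random problem.

For item 1, use (9) with $n_0=\lceil8\ln(10J(JN+1))\rceil$. Lemma 5.2 gives both assumptions.

Consider a modified oracle with a stage counter $t$, initially $1$. It evaluates (9) with $W(\zeta_s)$, $A_s$ and $B_s$ replaced by zero for all $s\ge t$. After answering a query that is a hit for the $t$th puzzle, it increases $t$ by one.

Since $\rho+1\le\|\kappa_t\|/10$, the term $\mathbb 1_{\{i=i_t\}}h_tV$ vanishes unless the query is a hit. So before the hit, an answer depends only on the data of earlier stages and on $\langle g_{t,i},y\rangle$. The answer to the hit depends only on the data of stages up to $t$.

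Call a query, or the output, *lucky* if $\zeta_s>0$ for some $s\ge t$. The vectors $u_s$ with $s\ge t$ are independent of the history. By Hoeffding's inequality, each satisfies $\langle u_s,z_s\rangle>\|z_s\|/2$ with probability at most $e^{-n_0/8}$. Thus a lucky point occurs with probability at most $1/10$. If none occurs, the modified run equals the true run. By Lemma 5.3, success then requires all $J$ stages to be completed.

When stage $t$ begins, its puzzle is independent of the past. So it is completed within $N$ queries with probability at most $3/10$. Completing all stages with $JN/10$ queries requires at least $9J/10$ such short stages. By Markov's inequality, this has probability at most $1/3$. The probability of success is therefore below $1/2$.

For item 2, take one scaled puzzle and let $f_i=\|y\|^2/2+\langle g_i,y\rangle$. The initial gap is at most $c^2\Theta^2/2$. At a point satisfying (3), inequality (11) holds with $a_t=1$, and Step 3 of Lemma 5.3 applies unchanged. Hence $\|y-\kappa\|\le\rho\le\|\kappa\|/10$. Submitting this $y$ with each of the $r$ indices produces a hit, so the probability of success is at most $3/10$. ∎

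### 5.2 No constraints and bound constraints

A *measurement* of a vector $v$ is an adaptively chosen inner product $\langle y,v\rangle$. We use the following standard facts. The measurement vectors may be orthonormalized. If the law of $v$ is rotation invariant, the answers are then distributed as the first coordinates of $v$. If $v$ is standard Gaussian, its component orthogonal to the measured vectors remains standard Gaussian given the answers.

**Lemma 5.5.** *There is a puzzle on $\mathbb R^m$ with $\alpha=\Gamma=\Theta=1$ and $N=\max\{r,m\}/10$.*

*Proof.* Let $i_*$ be uniform, let $g_{i_*}$ be uniform on the unit sphere, and let the other vectors be zero.

If $r\ge m$, the index $i_*$ is queried with probability at most $1/10$, since all earlier answers are zero.

If $m>r$, consider the projection of $g_{i_*}$ onto the span of its measurement vectors. Its expected squared norm is at most $1/10$. After a hit, its squared norm is at least $(9/11)^2$. Markov's inequality completes the proof. ∎

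The next lemma produces a product of $r$ and a dimension factor.

**Lemma 5.6.** *Let $\mathbb P_0,\mathbb P_1$ be laws on $\mathbb R^m$ and let $q\ge1$ be an integer. Suppose that, for every strategy making at most $q$ measurements of $g$:*

*(a) the laws of the answers under $\mathbb P_0$ and $\mathbb P_1$ are within $1/10$ in total variation;*

*(b) under $\mathbb P_1$, the probability that some measurement vector lies within $\|\kappa(g)\|/10$ of $\kappa(g)$ is at most $1/10$.*

*Choose $i_*$ uniformly, draw $g_{i_*}$ from $\mathbb P_1$, and draw the other vectors from $\mathbb P_0$, independently. Then item 3 of Definition 5.1 holds with $N=rq/10$.*

*Proof.* If $g_{i_*}$ were also drawn from $\mathbb P_0$, the run would be independent of $i_*$. The player would then query $i_*$ more than $q$ times with probability at most $1/10$. Given $i_*$ and the other vectors, this event is determined by $q$ measurements of $g_{i_*}$. By (a), its true probability is at most $2/10$. By (b), the first $q$ queries to $i_*$ contain a hit with probability at most $1/10$. ∎

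For the orthant we hide one negative coordinate in noise. The averaging argument is the one used for adaptive sensing in [4].

**Lemma 5.7.** *For large $m$, there is a puzzle on $\mathbb R^m_+$ with $\alpha=3$, $\Gamma=4\sqrt m$, $\Theta=4$ and $N=rq/10$, where $q=\lfloor m/(10^5\ln m)\rfloor$.*

*Proof.* Let $Z\sim\mathcal N(0,s^2I)$ with $s^2=1/(16\ln m)$, and let $\mathbf e_j$ be a uniformly random coordinate vector. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $\mathbf1+Z$ and $\mathbf1+Z-4\mathbf e_j$, conditioned on $\|Z\|_\infty\le1/2$.

All entries lie in $[1/2,3/2]$, except for the $j$th entry under $\mathbb P_1$, which lies in $[-7/2,-5/2]$. In that case $\kappa(g)=|g_j|\mathbf e_j$. Items 1 and 2 of Definition 5.1 follow.

The conditioning changes each law by at most $2/m$ in total variation, so we may drop it at that cost. Let $a_1,\dots,a_q$ be the orthonormalized measurement vectors. Let $Q_0$ be the law of the answers without the spike, and $Q_j$ their law with the spike at $j$. By the chain rule,
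$$\frac1m\sum_j\mathrm{KL}(Q_0\|Q_j)=\frac8{s^2m}\,\mathbb E_{Q_0}\sum_{l\le q}\|a_l\|^2=\frac{128\,q\ln m}m.$$
By Pinsker's inequality, the average total variation distance is below $0.03$. This gives (a).

A vector within $\|\kappa\|/10$ of $\kappa$ has its unique largest coordinate at $j$. Under $Q_0$, the $q$ measurement vectors designate an independent uniform $j$ in this way with probability at most $q/m$. Passing to $Q_j$ adds less than $0.03$. This gives (b), and Lemma 5.6 applies. ∎

### 5.3 Linear constraints

The orthant puzzle has $\Gamma\Theta$ of order $\sqrt m$, so each stage uses about $\sqrt m$ units of $T$. We now construct an almost equally hard puzzle in which $\Gamma\Theta$ is polylogarithmic.

We perturb the Gaussian law by a Riesz product with quadratic phases. Periodic perturbations of Gaussians with linear phases appear in [6, 10]. Quadratic phases keep oscillating on every affine subspace of small codimension, and this defeats adaptive measurements.

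Throughout this subsection $k$ is large, $p=\lfloor k/100\rfloor$ and $\gamma^2=1280\log_2k$. Fix $H\in\mathbb R^{p\times k}$ such that $\|H\|\le2$ and, for every nonzero $w\in\{0,\pm1,\pm2\}^p$,
$$\text{at least }k/4\text{ entries of }H^{\mathsf T}w\text{ are at least }\|w\|/(4\sqrt k).\tag{12}$$
A matrix with independent $\mathcal N(0,1/k)$ entries has both properties with probability tending to one. The norm bound is standard. Each entry in (12) passes the threshold with probability above $0.4$, so Hoeffding's inequality bounds the probability that (12) fails by $5^pe^{-0.045k}$.

Put $\varphi(v)=H(v\circ v-\mathbf1)$.

**Lemma 5.8.** *Let $v=v_0+Z$, where $v_0$ is arbitrary and $Z$ is standard Gaussian on a subspace of $\mathbb R^k$ of codimension at most $k/8$. Let $\pi_1,\dots,\pi_p$ be trigonometric polynomials of degree at most two, whose complex Fourier coefficients have modulus at most one. Then*
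$$\Big|\mathbb E\prod_l\pi_l(\gamma\varphi_l(v))-\prod_l\hat\pi_l(0)\Big|\le k^{-9}.$$

*Proof.* The left side is at most $\sum_{w\ne0}|\mathbb Ee^{\mathrm i\gamma\langle w,\varphi(v)\rangle}|$, with $w\in\{0,\pm1,\pm2\}^p$.

As a function of $Z$, the phase has quadratic part $\gamma\operatorname{diag}(H^{\mathsf T}w)$, restricted to the subspace. By (12) and the Courant–Fischer theorem, this restriction has at least $k/8$ eigenvalues that are at least $\gamma\|w\|/(4\sqrt k)$.

For a standard normal $\xi$ and real $a,b$, we have $|\mathbb Ee^{\mathrm i(a\xi^2+b\xi)}|\le(1+4a^2)^{-1/4}$. Diagonalizing, and using $1+x\ge2^{\min\{x,1\}}$ for $x\ge0$, we get
$$|\mathbb Ee^{\mathrm i\gamma\langle w,\varphi(v)\rangle}|\le\Big(1+\frac{\gamma^2\|w\|^2}{4k}\Big)^{-k/32}\le k^{-10\|w\|^2}+2^{-k/32}.$$
The sum over $w\ne0$ is at most $(1+4k^{-10})^p-1+5^p2^{-k/32}\le k^{-9}$. ∎

Let $\nu_0=\mathcal N(0,I_k)$. Let $\nu_1$ be the probability measure whose density with respect to $\nu_0$ is proportional to
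$$\Pi(v)=\prod_{l=1}^p\big(1+\cos\gamma\varphi_l(v)\big).$$

**Corollary 5.9.** *For any strategy with at most $k/8$ measurements, the likelihood ratio of the answers under $\nu_1$ and $\nu_0$ is within $3k^{-9}$ of one.*

*Proof.* The ratio is $\mathbb E_{\nu_0}[\Pi\mid\text{answers}]/\mathbb E_{\nu_0}\Pi$. Lemma 5.8 applies to both expectations. ∎

The two laws nevertheless have different typical points. Let $B=\lceil C_2\ln k\rceil$ for a large absolute constant $C_2$, and put
$$\eta=\lceil10^6\gamma^2B\rceil^{-2},\qquad m_2=2\|H\|_F^2\le8p.$$
Note that $1/\eta=\mathcal O(\log^4k)$.

**Lemma 5.10.** *Under both laws, with probability $1-o(1)$,*
$$\|v\|_\infty,\ \|\varphi(v)\|_\infty\le B,\qquad\big|\|v\|^2-k\big|\le\eta k,\qquad\big|\|\varphi(v)\|^2-m_2\big|\le\eta k.\tag{13}$$
*Also with probability $1-o(1)$, the sum $\sum_l\cos\gamma\varphi_l(v)$ is at most $p/8$ under $\nu_0$, and at least $3p/8$ under $\nu_1$.*

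*Proof.* By Corollary 5.9, any function $F$ of at most $k/8$ coordinates satisfies
$$|\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F|\le3k^{-9}\,\mathbb E_{\nu_0}|F|.\tag{14}$$
Split each $\varphi_l$ into nine sums of at most $k/8$ terms. The rows of $H$ have norm at most $2$, so these sums and the $v_j$ have uniformly subexponential tails under $\nu_0$. By (14), the same holds under $\nu_1$. A union bound gives the first part of (13).

Under $\nu_0$, the variables $\xi_j=v_j^2-1$ are independent and centred, with variance $2$. Hence
$$\mathbb E(\|v\|^2-k)^2=2k,\qquad\mathbb E(\|\varphi\|^2-m_2)^2=\mathcal O(\|H^{\mathsf T}H\|_F^2)=\mathcal O(k).$$
Both integrands are polynomials of degree at most four in $\xi$, whose coefficients have total modulus $\mathcal O(k^4)$. Applying (14) to each monomial gives the bound $\mathcal O(k)$ under $\nu_1$ as well. Chebyshev's inequality completes the proof of (13).

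By Lemma 5.8, $\mathbb E_{\nu_0}(\sum_l\cos\gamma\varphi_l)^2=\mathcal O(p)$. The polynomial $(\cos s-\frac12)(1+\cos s)=\frac12(\cos s+\cos2s)$ has zero mean, so the same lemma gives $\mathbb E_{\nu_1}\big(\sum_l(\cos\gamma\varphi_l-\frac12)\big)^2=\mathcal O(p)$. Chebyshev's inequality proves the last claim. ∎

Call $v$ *$\nu_0$-typical* or *$\nu_1$-typical* if it has the corresponding properties in Lemma 5.10.

We separate the two types by a small linear program. As in the basic linear relaxations of discrete problems [11], its variables are marginal laws. Let $G=\eta\mathbb Z\cap[-B,B]$. The variables are $d,e\in\mathbb R^k$ and the laws of $G$-valued random variables $X_1,\dots,X_k,Y_1,\dots,Y_p$. Let $\mathcal Q$ be defined by
$$d=\mathbb EX,\qquad|e_j-\mathbb EX_j^2|\le\eta,\qquad\mathbb EY=H(e-\mathbf1),$$
$$\mathbb E\|X\|^2\le(1+2\eta)k,\qquad\mathbb E\|Y\|^2\le m_2+2\eta k,\qquad\sum_l\mathbb E\cos\gamma Y_l\ge p/4.$$
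Each expectation is linear in the marginal laws. So $\mathcal Q$ is a polytope with $\mathcal O(k\log^5k)$ variables and constraints.

**Lemma 5.11.** *If $v$ is $\nu_1$-typical, some point of $\mathcal Q$ has $d=v$. If $v$ is $\nu_0$-typical, every point of $\mathcal Q$ has $\langle v,d\rangle<(1-3\eta)k$.*

*Proof.* In the first case, let $e=v\circ v$. Let $X_j$ and $Y_l$ be unbiased random roundings of $v_j$ and $\varphi_l(v)$ to the neighbouring grid points. Second moments increase by at most $\eta^2$, and cosines change by at most $\gamma\eta\le1/8$. All the constraints hold.

In the second case, suppose that $\langle v,d\rangle\ge(1-3\eta)k$. Then $\mathbb E\|X-v\|^2\le9\eta k$. Since $|X_j^2-v_j^2|\le2B|X_j-v_j|$, it follows that
$$\|e-v\circ v\|\le7B\sqrt{\eta k},\qquad\|\mathbb EY-\varphi(v)\|\le14B\sqrt{\eta k}.$$
By (13), $\|\varphi(v)\|\le\sqrt k$. Therefore
$$\mathbb E\|Y-\varphi\|^2=\mathbb E\|Y\|^2-\|\varphi\|^2-2\langle\varphi,\mathbb EY-\varphi\rangle\le31B\sqrt\eta\,k.$$
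By the Cauchy–Schwarz inequality and the choice of $\eta$,
$$\sum_l\mathbb E\cos\gamma Y_l\le\frac p8+\gamma\big(31B\sqrt\eta\,kp\big)^{1/2}<\frac p4.$$
This contradicts the last constraint. ∎

**Lemma 5.12.** *There is a polyhedral cone with $\mathcal O(k\log^5k)$ variables and constraints that carries a puzzle with $\Gamma\Theta=\mathcal O(\log^{12}k)$ and $N=r\lfloor k/1000\rfloor/10$.*

*Proof.* Write the points of $\mathcal Q$ as $(d,a)$, and rescale the auxiliary variables $a$ so that $\|a\|\le1$ on $\mathcal Q$. Let
$$\mathcal K=\big\{s\,(1,d/\sqrt k,a):s\ge0,\ (d,a)\in\mathcal Q\big\}.$$
This cone is described by $s\ge0$ and the homogenized constraints of $\mathcal Q$. Its points satisfy $\|y\|\le2s$.

Set $\Gamma=\Theta=8\eta^{-3/2}$, $\alpha=3/\eta$ and
$$g(v)=\tfrac\Gamma2\big(1-2\eta,\,-v/\sqrt k,\,0\big).$$
For $y\in\mathcal K$ we then have $\langle g(v),y\rangle=\frac{\Gamma s}2\big(1-2\eta-\langle v,d\rangle/k\big)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $g(v)$ under $\nu_0$ and $\nu_1$, each conditioned on typicality. In both cases $\|g\|\le\Gamma$.

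Under $\mathbb P_0$, Lemma 5.11 gives $\langle g,y\rangle\ge\Gamma\eta s/2$ on $\mathcal K$. Under $\mathbb P_1$, we have $\langle g,y\rangle\le3\Gamma s/2$ on $\mathcal K$, while the point with $s=1$ and $d=v$ gives $\langle g,y\rangle\le-\Gamma\eta/2$. By (7), $\|\kappa(g)\|\ge\Gamma\eta/4\ge\sqrt\alpha$. This proves items 1 and 2 of Definition 5.1.

We apply Lemma 5.6 with $q=\lfloor k/1000\rfloor$. Measuring $g(v)$ along $y$ amounts to measuring $v$ along the middle block $\bar y$ of $y$. So (a) follows from Corollary 5.9 and Lemma 5.10.

For (b), the inequality $\langle g,\kappa\rangle<0$ implies $\langle v,\bar\kappa\rangle\ge0.45\|\kappa\|\sqrt k$. Hence $\|y-\kappa\|\le\|\kappa\|/10$ implies $\langle v,\bar y\rangle\ge0.3\|y\|\sqrt k$. The projection of $v$ onto the measured subspace then has squared norm at least $0.09k$. This event is determined by the answers. Under $\nu_0$ its probability is at most $q/(0.09k)\le1/90$. By Corollary 5.9 and Lemma 5.10, its probability under $\mathbb P_1$ is at most $1/90+o(1)$. ∎

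### 5.4 The optimal number of evaluations

For a class of feasible sets in $\mathbb R^n$, consider the least budget that is sufficient for every member. Denote it by

- $\mathcal E_{\rm free}$ for $\mathbb R^n$ itself;
- $\mathcal E_{\rm box}$ for boxes;
- $\mathcal E_{\rm lin}$ for polyhedra given by at most $n$ linear equalities and inequalities;
- $\mathcal E_{\rm conv}$ for all closed convex sets.

The following theorem is the main result of the paper.

**Theorem 5.13.** *There are absolute constants $c_0,C>0$ such that, whenever $T\ge C$ and $n\ge CT\ln(2rn)$,*
$$c_0(n+r)T\le\mathcal E_{\rm free}\le C(n+r\Lambda)T,$$
$$c_0\Big(nT+\frac{rn+r\sqrt n\,T}{\ln n}\Big)\le\mathcal E_{\rm box}\le C\Big(nT+(rn+r\sqrt n\,T)\Lambda^7\Big),$$
$$c_0\,\frac{rnT}{\ln^{17}n}\le\mathcal E_{\rm lin}\le\mathcal E_{\rm conv}\le C\,rnT,$$
*where $\Lambda=\ln(3rnT)$.*

*Proof.* The upper bounds are those of Theorem 4.5.

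For the lower bounds we use puzzles with $m\le n/2$ and $N\le rn$, and we put $J=\lfloor T/(C_0\Gamma\Theta)\rfloor$. Since $J\le T\le n$, the dimension condition of Lemma 5.4 holds when $C$ is large. Whenever $J\ge1$, that lemma gives a lower bound of order $NT/(\Gamma\Theta)$.

Lemma 5.5 with $m=\lfloor n/2\rfloor$ gives the first line. Since $\mathbb R^n$ is a box, it also gives the term $nT$ in the second line.

Next, use Lemma 5.7 with the same $m$. Item 2 of Lemma 5.4 gives a bound of order $rn/\ln n$. If $J\ge1$, item 1 gives a bound of order $r\sqrt n\,T/\ln n$. If $J=0$, then $T=\mathcal O(\sqrt n)$, and the former bound implies the latter. This proves the second line.

Finally, use Lemma 5.12 with $k$ a sufficiently small constant multiple of $n/\ln^5n$. The cone then has at most $n/2$ variables and constraints. If $J\ge1$, we obtain a bound of order $rnT/\ln^{17}n$. If $J=0$, then $T=\mathcal O(\ln^{12}n)$, and the bound $rn/\ln n$ for the orthant is already stronger. ∎

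**Remark 5.14.** The term $nT$ was known from the case $r=1$ [23]. To see the three rates separate, take $r=n$ and $T$ a small constant multiple of $n/\ln n$. Up to logarithms, the optimal costs are then $n^2$ without constraints, $n^{5/2}$ with bounds and $n^3$ with linear constraints.

## 6 Conclusions

We have determined, up to logarithmic factors, the number of component evaluations needed to reach strong criticality in high-dimensional derivative-free LOVO. Weak criticality costs $\mathcal O(n+r)$ evaluations per iteration on every convex set. For strong criticality, the amortized cost of each component is about $1$ without constraints, $\sqrt n$ with bounds and $n$ with linear constraints. The bound-constrained problems handled by the code of [21] and the general problems covered by its theory therefore have different complexity once strong criticality is required.

Our results assume exact function values and measure criticality by Definition 2.4. The finite differences in our algorithm may use points slightly outside $\Omega$, while the lower bounds allow evaluations anywhere. We have not optimized the constants or the logarithmic factors, and we have not tested the method numerically. The optimal rates in fixed dimension as $\epsilon\to0$, and those for particular sets such as the simplex or the semidefinite cone, are not settled here.

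## References

1. G. Q. Álvarez, E. G. Birgin, J. M. Martínez. A first-order regularized algorithm with complexity properties for the unconstrained and the convexly constrained low order-value optimization problem. *J. Global Optim.*, 2025.
2. R. Andreani, J. M. Martínez, L. Martínez, F. S. Yano. Low order-value optimization and applications. *J. Global Optim.* 43, 2009.
3. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
4. E. Arias-Castro, E. J. Candès, M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59, 2013.
5. A. Beck, N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.* 30, 2020.
6. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
7. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
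8. C. Cartis, N. I. M. Gould, Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. arXiv:1811.01220.
9. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.* 312, 2004.
10. I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
11. E. Chlamtáč, M. Tulsiani. Convex relaxations and integrality gaps. In *Handbook on Semidefinite, Conic and Polynomial Optimization*, Springer, 2012.
12. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
13. D. Greenstein, N. Hallak. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691.
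14. M. Hough, L. Roberts. Model-based derivative-free methods for convex-constrained optimization. *SIAM J. Optim.* 32, 2022.
15. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
16. J. Larson, M. Menickelly, S. M. Wild. Derivative-free optimization methods. *Acta Numer.* 28, 2019.
17. J. M. Martínez. Generalized order-value optimization. *TOP* 20, 2012.
18. Y.-S. Niu. RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550.
19. J.-S. Pang, M. Razaviyayn, A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.* 42, 2017.
20. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
21. A. E. Schwertner, F. N. C. Sobral. A derivative-free trust-region approach for Low Order-Value Optimization problems. arXiv:2511.20783.
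22. D. P. Woodruff, S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*, 2021.
23. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
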